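# How Hard Can It Be to Manipulate a Robust Citation Index?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameterized hardness has been proposed as a safeguard against the manipulation of citation indices, most recently for the consolidation-disruption (CD) index. We show that this safeguard fails for every bounded index that tolerates missing data, if the manipulator deletes papers and accepts a small error.

Suppose that losing each paper independently with probability $p$ shifts the expected value of an index by at most $\delta$. If $k$ deletions can bring any number of papers to prescribed thresholds, then a randomized algorithm finds at most $k$ deletions that miss no threshold by more than $2\delta+\varepsilon$. It uses the index as a black box and takes time $O(k/(p\varepsilon^2))^k$, up to polynomial factors. If the database actually loses papers in this way, the same algorithm manipulates the expected value of *any* bounded index with error $\varepsilon$. For that problem, the exponents of $k$, $p$ and $\varepsilon$ are optimal under the randomized Strong Exponential Time Hypothesis.

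For indices that also tolerate correlated losses, the time drops to $O(1/p)^k$ with error $3\delta$. For the CD index we give a deterministic $O(1/\varepsilon)^k$ algorithm and a matching conditional lower bound.

> When a measure becomes a target, it ceases to be a good measure.
>
> *Marilyn Strathern (1997)*

## 1. Introduction

Citation indices inform decisions on hiring and funding, so their designers face two demands. An index should be *robust*: bibliographic databases are incomplete, and a value that depends on every last record says little about a paper. An index should also be *resistant to manipulation*: a scholar who can edit a few records should find it difficult to choose the edits well.

Yang [23] studied the second demand for the CD index of Funk and Owen-Smith [9], which measures whether later work cites a paper instead of its references or together with them. Among other results, Yang proved that raising the CD index of a single paper to a fixed threshold $d\in(0,1)$ by $k$ deletions is W[1]-hard with respect to $k$. These results were offered as theoretical evidence for the reliability of the index and as guidance for designing more resistant measures.

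This leads to a question about all indices at once. *Can an index be both robust to missing data and hard to manipulate?* For deletions, parameterized hardness and small additive errors, we show that it cannot. The answer holds on worst-case networks and for any number of target papers. It needs no assumption of locality or monotonicity. Our main contributions are the following.

1. **Every bounded index can be manipulated in an incomplete database.** Suppose that, after the scholar has acted, each deletable paper is lost independently with probability $p$. Then the expected values of arbitrary scores in $[-1,1]$ can be manipulated simultaneously, within error $\varepsilon$ and without exceeding the budget, in fixed-parameter time (Theorem 1). The theorem also covers addition and merging when the random errors are operations of those kinds. It likewise covers election control with random absences.

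2. **Every robust bounded index can be manipulated in a complete database.** If such losses would shift the expected index by at most $\delta$, the same algorithm achieves error $2\delta+\varepsilon$ on a fixed network (Corollary 1).

3. **The bounds are tight.** Any error below $2\delta$ brings W[1]-hardness back, and so does a polynomially small $p$ (Theorem 2). Under the randomized Strong Exponential Time Hypothesis (SETH), none of the three exponents in the base $k/(p\varepsilon^2)$ of Theorem 1 can be lowered (Theorem 3).

4. **More robustness makes manipulation faster.** If an index tolerates arbitrarily correlated losses, the factor $k^k$ disappears (Theorem 4). The CD index and the normalized h-index have this property.

5. **The CD index needs time $O(1/\varepsilon)^k$.** We give a deterministic algorithm for deletion, and one for merging with few targets and a compatibility graph of bounded degree (Theorem 5). The deletion bound is optimal under randomized SETH (Theorem 6). We also answer the kernelization question of [23] negatively, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$ (Theorem 7).

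Table 1 collects the running times. They are exponential in $k$, so the results concern small budgets, as do the W[1]-hardness results that motivate them.

**Table 1.** Manipulation with budget $k$. Polynomial factors are omitted. The lower bounds assume randomized SETH and hold for every $\eta>0$, for the parameter values specified in the theorems.

| Scores | Error | Upper bound | Lower bound |
|---|---|---|---|
| arbitrary, under random losses | $\varepsilon$ | $O(k/(p\varepsilon^2))^k$ (Thm. 1) | $(k/(p\varepsilon^2))^{(1-\eta)k}$ (Thm. 3) |
| $(p,\delta)$-stable | $2\delta+\varepsilon$ | $O(k/(p\varepsilon^2))^k$ (Cor. 1) | $k^{(1-\eta)k}$ (Thm. 3) |
| strongly $(p,\delta)$-stable | $3\delta$ | $O(1/p)^k$ (Thm. 4) | $(1/p)^{(1-\eta)k}$ (Thm. 6) |
| CD index, deletion, $d<1$ | $\varepsilon$ | $O(1/\varepsilon)^k$ (Thm. 5) | $(1/\varepsilon)^{(1-\eta)k}$ (Thm. 6) |

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and define the problems. Sections 5, 6 and 7 treat independent losses, correlated losses and the CD index, respectively. Section 8 concludes.

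## 2. Related Works

The complexity of manipulating citation indices was first studied by van Bevern et al. [4] for the h-index. Pavlou and Elkind [19] considered further author-level indices, and Yang [23] considered the CD index. These works analyze particular indices with exact thresholds. For the CD index under deletion, fixed-parameter tractability in $k$ was known only for $d=1$. On the empirical side, Holst et al. [13] argue that the CD index ought to withstand database errors, and report that one well-chosen reference often changes it substantially.

Hardness as a protection against election control goes back to Bartholdi, Tovey and Trick [2]. Quantitative Gibbard–Satterthwaite theorems [8] limit the protection that hardness offers against strategic voting, but they concern uniformly random elections. Our input is arbitrary. Elections with randomly absent participants have been studied with the aim of computing winning probabilities [14, 22]. Chen et al. [6] give a parameterized additive approximation for a bribery problem with uncertain voters and a constant number of candidates.

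Our main tool is the algorithm of Goldreich and Levin [10] and of Kushilevitz and Mansour [17]. It has been used to find the $k$ variables that best predict a function [11, 16]. Iyer, Tal and Whitmeyer [15] branch on sets sampled according to Fourier weight, an idea that we also use. In those problems a single assignment to $k$ variables has exponentially small weight. We must optimize over exactly such assignments, and for many functions at once. Blanc et al. [5] find nearest counterfactuals of a monotone Boolean black box of low sensitivity. Our scores are real-valued and may have unbounded sensitivity.

Section 6 uses the duality between fractional certificates and fractional block sensitivity [1, 21], together with a deterministic form of branching in proportion to weights [3]. Our SETH reductions group variables in the manner of Pătraşcu and Williams [20].

## 3. Preliminaries

We write $a_+=\max\{a,0\}$. The expression $O(x)^k$ means $(Cx)^k$ for a constant $C$, and logarithms are binary. A *$p$-random subset* contains each element independently with probability $p$. For a weight function $\omega$, let $\omega(S)=\sum_{u\in S}\omega(u)$.

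### 3.1 Citation Digraphs and the CD Index

We use the definitions of [23]. In a citation digraph $D$, an arc $(u,v)$ means that $u$ cites $v$, and then $v$ is a *reference* of $u$. Fix a paper $v$. Among the papers other than $v$ and its references, let

- $N_{\mathrm F}$ consist of those citing $v$ and no reference of $v$;
- $N_{\mathrm B}$ consist of those citing $v$ and some reference of $v$;
- $N_{\mathrm R}$ consist of those citing some reference of $v$ but not $v$.

Let $n_{\mathrm F},n_{\mathrm B},n_{\mathrm R}$ be the sizes of these sets and $n_\Sigma$ their sum. The *CD index* of $v$ is
$$\mathsf{CDI}(v)=\frac{n_{\mathrm F}-n_{\mathrm B}}{n_\Sigma}.$$
It is undefined if $n_\Sigma=0$. When a number is required in that case, we use $0$.

*Merging* a set of papers replaces it by one paper that inherits all arcs entering and leaving the set.

### 3.2 Fourier Coefficients

For a finite set $Y$, a function $h:2^Y\to[-1,1]$ and $S\subseteq Y$, let
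$$\hat h(S)=\mathbb E\big[h(Z)(-1)^{|S\setminus Z|}\big],$$
where $Z$ is a uniformly random subset of $Y$. Parseval's identity gives $\sum_S\hat h(S)^2\le1$. The following result is from [10, 17]. See [18, Section 3.5] for an exposition and [11] for the real-valued form.

**Lemma 1.** *Given $\tau>0$ and an oracle for $h:2^Y\to[-1,1]$, a randomized algorithm computes, in time $\mathrm{poly}(|Y|,1/\tau)$, the nonzero entries of a vector $\tilde h$ such that, with probability at least $1/2$, we have $|\tilde h(S)-\hat h(S)|\le\tau$ for all $S\subseteq Y$.*

### 3.3 Source Problems for Reductions

Clique is W[1]-hard with respect to the size of the clique.

*Randomized SETH* states that for every $\eta>0$ there is a $w$ such that no bounded-error randomized algorithm decides satisfiability of $w$-CNF formulas with $q$ variables in time $O(2^{(1-\eta)q})$.

CNF-SAT, parameterized by the number of variables, has no polynomial compression into any problem unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$ [7].

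## 4. The Manipulation Problems

Let $U$ be a set of $n$ *operations*. A *score* is any function $f:2^U\to[-1,1]$, where $f(S)$ is the value of an index after the operations in $S$ have been performed. Scores are accessed through an oracle that returns rationals of polynomial length.

> **Mani**
>
> **Given:** Scores $f_1,\dots,f_m$, thresholds $d_1,\dots,d_m$, a budget $1\le k\le n$, and a membership oracle for a family of *admissible* subsets of $U$. The family is closed under taking subsets, and its members have size at most $k$.
>
> **Task:** Find an admissible $S$ with $f_i(S)\ge d_i$ for all $i$.

Such a set is a *solution*. An admissible set with $f_i(S)\ge d_i-\sigma$ for all $i$ is a *solution with slack $\sigma$*. An algorithm *solves the problem with slack $\sigma$* if, whenever a solution exists, it outputs a solution with slack $\sigma$ with probability at least $2/3$. The budget is never relaxed.

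The problem **CD-Mani-Del** of [23] is a special case. There is a set $J$ of distinguished papers, the operations delete papers outside $J$, and all sets of at most $k$ deletions are admissible. The scores are the CD indices of the papers in $J$, with a common threshold $d\in(0,1]$.

Additions are modeled in the same way. So are merges from an explicit list, where overlapping merges are performed transitively but are not admissible together. Admissibility can express prices, and the score $-f$ expresses the wish to keep a rival's index low.

For $0<p\le1/2$ and a $p$-random subset $Z$ of $U$, define
$$f^{(p)}(S)=\mathbb E f(S\cup Z).$$
For deletions, this is the expected index in a database that loses each deletable paper with probability $p$.

> **Noisy-Mani**
>
> **Given:** An instance of Mani and a rate $p$.
>
> **Task:** Find an admissible $S$ with $f_i^{(p)}(S)\ge d_i$ for all $i$.

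Slack is defined as before. We consider two notions of robustness.

**Definition 1.** Let $0<\delta\le1$. A score $f$ is *$(p,\delta)$-stable* if $|f^{(p)}(S)-f(S)|\le\delta$ for all $S$. It is *strongly $(p,\delta)$-stable* if $|\mathbb Ef(S\cup Z)-f(S)|\le\delta$ for all $S$ and every random set $Z$ satisfying $\Pr[u\in Z]\le p$ for all $u\in U$.

Stability restricts only the bias caused by random losses. A single targeted deletion may still move a stable score from $-1$ to $1$. Strong stability also covers correlated losses, such as the omission of whole journals.

## 5. Manipulation under Independent Losses

Our main theorem assumes nothing about the scores beyond their range.

**Theorem 1.** *For $0<\varepsilon\le1$, a randomized algorithm solves Noisy-Mani with slack $\varepsilon$ in time*
$$O\!\left(\frac{k}{p\varepsilon^2}\right)^{k}\cdot\mathrm{poly}(n,m,1/\varepsilon).$$

The algorithm grows a subset $A$ of an unknown solution $T$. The difficulty is that no single operation of $T\setminus A$ need have a noticeable effect. We therefore sample several operations at a time. A sample of $j$ correct operations may be exponentially unlikely in $j$, since it also completes $j$ steps of the search. The next lemma provides this balance.

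**Lemma 2.** *Let $x=128k/(p\varepsilon^2)$. Given a score $f$ and $A\subseteq U$, a randomized procedure running in time $2^{O(k)}\mathrm{poly}(n,1/\varepsilon)$ outputs either a subset of $U\setminus A$ or nothing. Let $\pi(S)$ be the probability that it outputs $S$. For every $T\supseteq A$ with $|T|\le k$ and $f^{(p)}(T)-f^{(p)}(A)\ge\varepsilon/2$,*
$$\sum_{\emptyset\ne S\subseteq T\setminus A}\pi(S)\,x^{|S|}\ge1 .$$

*Proof.* Let $\tau=\varepsilon/(8\cdot3^k)$. The procedure has three steps.

1. Draw a $2p$-random subset $Y$ of $U\setminus A$, and define $h_Y(Z)=f(A\cup Z)$ for $Z\subseteq Y$.
2. Apply Lemma 1 to $h_Y$ and $\tau$, obtaining $\tilde h$.
3. If the numbers $(|\tilde h(S)|-\tau)_+^2$ sum to at most $1$, output each $S$ with the corresponding probability. In all remaining cases, output nothing.

The running time is as claimed. When Step 2 succeeds,
$$(|\hat h_Y(S)|-2\tau)_+\le(|\tilde h(S)|-\tau)_+\le|\hat h_Y(S)|$$
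for all $S\subseteq Y$. The test in Step 3 is then passed, by Parseval's identity. Put
$$b_S=\mathbb E\big[\hat h_Y(S)\mid S\subseteq Y\big],\qquad c_S=(|b_S|-2\tau)_+ .$$
The function $a\mapsto(|a|-2\tau)_+^2$ is convex, so Jensen's inequality gives
$$\pi(S)\ge\tfrac12(2p)^{|S|}c_S^2. \tag{1}$$

We next relate the numbers $b_S$ to $T$. For $y\in[0,1]^{U\setminus A}$, let $\Phi(y)=\mathbb Ef(A\cup Z)$, where $Z$ contains each $u$ independently with probability $y_u$. This is a multilinear polynomial. Let $\mathbf p=(p,\dots,p)$, and let $\partial_S$ denote differentiation once in each variable of $S$.

Conditioned on $S\subseteq Y$, a uniformly random subset of $Y$ contains each element of $S$ with probability $1/2$ and every other element of $U\setminus A$ with probability $p$, all independently. Hence $b_S$ is $2^{-|S|}$ times the alternating sum of $\Phi$ over the $0/1$ settings of the variables in $S$, with the other variables equal to $p$. By multilinearity,
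$$b_S=2^{-|S|}\partial_S\Phi(\mathbf p).$$

We have $f^{(p)}(A)=\Phi(\mathbf p)$, and $f^{(p)}(T)$ is obtained by raising the coordinates in $T\setminus A$ to $1$. In the rest of the proof, sums range over the nonempty sets $S\subseteq T\setminus A$. Taylor's formula yields
$$\frac\varepsilon2\le f^{(p)}(T)-f^{(p)}(A)=\sum(1-p)^{|S|}2^{|S|}b_S\le\sum2^{|S|}c_S+2\tau\cdot3^k .$$
Thus $\sum2^{|S|}c_S\ge\varepsilon/4$. By the Cauchy–Schwarz inequality,
$$\frac{\varepsilon^2}{16}\le\Big(\sum(2px)^{|S|}c_S^2\Big)\Big(\sum\Big(\frac2{px}\Big)^{|S|}\Big).$$
The second factor is at most
$$\Big(1+\frac{2}{px}\Big)^k-1\le\frac{4k}{px}=\frac{\varepsilon^2}{32}.$$
So the first factor is at least $2$, and (1) completes the proof. ∎

*Proof of Theorem 1.* Draw $O(\varepsilon^{-2}\log(m(n+1)^k))$ independent $p$-random sets $Z$. Let $g_i(A)$ be the average of $f_i(A\cup Z)$ over these sets. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
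$$|g_i(A)-f_i^{(p)}(A)|\le\varepsilon/4\qquad\text{for all $i$ and all $A$ with $|A|\le k$.}$$
Fix a sample with this property.

A *trial* starts with $A=\emptyset$ and repeats the following steps.

1. If $g_i(A)\ge d_i-3\varepsilon/4$ for all $i$, return $A$.
2. Otherwise, take the first $i$ violating this inequality and apply Lemma 2 to $f_i$ and $A$.
3. If the output is a nonempty set $S$ and $A\cup S$ is admissible, replace $A$ by $A\cup S$. Otherwise, abort.

A trial has at most $k+1$ rounds, and any set it returns is a solution with slack $\varepsilon$.

Let $T$ be a solution. We claim that a trial that has reached $A\subseteq T$ returns a subset of $T$ with probability at least $x^{-|T\setminus A|}$. We use induction on $|T\setminus A|$. The claim is clear if $A$ passes Step 1. Otherwise, the chosen $i$ satisfies
$$f_i^{(p)}(A)<d_i-\varepsilon/2\le f_i^{(p)}(T)-\varepsilon/2 .$$
In particular $A\neq T$, and Lemma 2 applies. All subsets of $T$ are admissible. By induction, the probability in question is at least
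$$\sum_{\emptyset\ne S\subseteq T\setminus A}\pi(S)\,x^{|S|-|T\setminus A|}\ge x^{-|T\setminus A|}.$$

We run $\lceil3x^k\rceil$ independent trials and output any returned set. The total failure probability is at most $0.1+e^{-3}<1/3$. Each trial takes time $2^{O(k)}\mathrm{poly}(n,m,1/\varepsilon)$, which gives the stated bound. ∎

The incompatibility between robustness and parameterized resistance follows.

**Corollary 1.** *For $(p,\delta)$-stable scores, Mani can be solved with slack $2\delta+\varepsilon$ within the time bound of Theorem 1.*

*Proof.* A solution $T$ satisfies $f_i^{(p)}(T)\ge d_i-\delta$ for all $i$. Applied with these thresholds, Theorem 1 finds an admissible $S$ with $f_i(S)\ge f_i^{(p)}(S)-\delta\ge d_i-2\delta-\varepsilon$. ∎

A score may also be the indicator of an event, such as "all distinguished papers reach CD index at least $d$". By trying thresholds on a grid and comparing the outputs by sampling, Theorem 1 maximizes the probability of that event to within $\varepsilon$.

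The same applies to any voting rule with polynomial-time winner determination. Suppose that each voter, or each rival candidate, is absent independently with a fixed probability $p$. For fixed $\varepsilon$, a controller who may delete $k$ of them can come within $\varepsilon$ of the best winning probability in randomized fixed-parameter time.

We now show that neither the slack nor the dependence on $p$ in Corollary 1 can be avoided.

**Theorem 2.** *Fix $\delta\in(0,1]$. Each of the following tasks is W[1]-hard with respect to $k$, even for a single polynomial-time computable score.*

1. *Solving Mani with slack less than $2\delta$ for a $(p,\delta)$-stable score, for any fixed $p$.*
2. *Solving Mani with slack less than $1$ for an $(n^{-c},\delta)$-stable score, for any fixed $c>0$.*

*Proof.* Let $(G,k)$ be an instance of Clique with $k\ge2$. In both parts, all sets of size at most $k$ are admissible.

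For the first part, add an isolated copy $v'$ of each vertex $v$, and let $U$ be the resulting vertex set. Put $f(S)=\delta$ if $S$ is a $k$-clique, $f(S)=0$ if $|S|>k$, and $f(S)=-\delta$ otherwise. With threshold $\delta$, the solutions with slack less than $2\delta$ are exactly the $k$-cliques.

Stability is immediate at sets of the first two kinds. Let $S$ be of the third kind. Map each $k$-clique $K\supset S$ to $S\cup\{v':v\in K\setminus S\}$. This map is injective. The image of $K$ has score $-\delta$ and is as likely as $K$ to equal $S\cup Z$. Hence $-\delta\le f^{(p)}(S)\le0$, as required.

For the second part, add dummy operations to $V(G)$ until $n\ge(|V(G)|/\delta)^{1/c}$. Let $f(S)\in\{0,1\}$ indicate whether $S\cap V(G)$ is a $k$-clique, with threshold $1$. An $n^{-c}$-random set meets $V(G)$ with probability at most $\delta$, so $f$ is stable. ∎

The next theorem shows that the base $k/(p\varepsilon^2)$ is correct. Taking $\alpha=\gamma=0$ gives the exponent of $k$, and letting $\alpha$ or $\gamma$ grow gives those of $p$ and $\varepsilon$.

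**Theorem 3.** *Assume randomized SETH. For all integers $\alpha,\gamma\ge0$ and every $\eta\in(0,1)$, there is a constant $c>0$ such that, for $p=ck^{-\alpha}$ and $\varepsilon=ck^{-\gamma}$, no algorithm solves Noisy-Mani with slack $\varepsilon$ in time*
$$\left(\frac{k}{p\varepsilon^2}\right)^{(1-\eta)k}(nm)^{O(1)}.$$
*For $\alpha=\gamma=0$ and $\delta=2c$, the same bound holds for Mani with $(p,\delta)$-stable scores and slack $2\delta+\varepsilon$.*

*Proof.* Put $\nu=1+\alpha+2\gamma$, $\theta=1/\lceil6/\eta\rceil$ and $c=\theta/16$. Take a $w$-CNF formula with $q$ variables. Split the variables into $t$ groups of size at most $\lceil q/t\rceil$, where $t$ is a constant chosen at the end. We may assume that $q$ is sufficiently large.

Let $b$ be the least positive multiple of $1/\theta$ with $\nu(1-3\theta)\,b\log b\ge\lceil q/t\rceil$. Set
$$k=tb,\qquad b'=(1-\theta)b,\qquad N=\lceil b^{1+\nu-\theta}\rceil,\qquad\lambda=\frac{8\varepsilon}{\theta b}.$$
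Note that $\lambda b\le1/2$.

**Operations.** For each group $j$, create disjoint sets $G_j$ and $G_j'$ of $N$ operations each. All sets of size at most $k$ are admissible.

**Encoding.** Greedily choose $b$-subsets of $G_j$, called *codewords*, any two of which share fewer than $b'$ elements. Each choice excludes at most $\binom b{b'}\binom{N-b'}{b-b'}$ sets. The number of codewords is therefore at least
$$\binom N{b'}\Big/\binom b{b'}^2\ge(N/b)^{b'}4^{-b}\ge2^{\nu(1-2\theta)b\log b-2b}\ge2^{\lceil q/t\rceil}.$$
Give each assignment of group $j$ its own codeword. A $b'$-subset of $G_j$ *encodes* an assignment if it lies in that assignment's codeword. It encodes at most one assignment.

A set is *forbidden* in either of two cases:

- it is a $b'$-subset of some $G_j$ that encodes nothing;
- it is a union of $b'$-subsets, one for each group met by some clause, whose assignments together falsify that clause.

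**Scores.** For each forbidden set $Q$, let $f_Q(S)=0$ if $Q\subseteq S$ and $f_Q(S)=1$ otherwise, with threshold $1/2$. For each group $j$, let
$$f_j(S)=\mathrm{clip}\big(\lambda(|S\cap G_j|-|S\cap G_j'|)\big),\qquad d_j=\lambda(1-p)b-\varepsilon,$$
where clip maps a real number to the nearest point of $[-1,1]$.

**Claim.** *If $S\cap G_j'=\emptyset$ and $s=|S\cap G_j|\le b$, then $|f_j^{(p)}(S)-\lambda(1-p)s|\le\varepsilon$.*

To see this, let $X$ be the argument of clip at $S\cup Z$, where $Z$ is $p$-random. Its mean is $\lambda(1-p)s\in[0,1/2]$. Since $p\varepsilon^2\le b^{1-\nu}$,
$$\mathrm{Var}\,X\le2\lambda^2pN=O(b^{-\theta}). \tag{2}$$
Moreover, $X$ is a sum of independent terms of absolute value at most $\lambda\le 1/b$. Bernstein's inequality gives $\Pr[|X|>1]\le\exp(-\Omega(b^\theta))$. Both $|X|\le\lambda N$ and $1/\varepsilon$ are polynomially bounded in $b$. Hence clipping changes the mean by at most $\varepsilon$, which proves the claim.

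$(\Rightarrow)$ Let $T$ be the union of the codewords of a satisfying assignment. It has size $k$ and contains no forbidden set. Thus $f_Q^{(p)}(T)\ge1-p\ge1/2$ for all forbidden $Q$. The claim gives $f_j^{(p)}(T)\ge d_j$ for all $j$.

$(\Leftarrow)$ Let $S$ be a solution with slack $\varepsilon$. It contains no forbidden set. Suppose that $|S\cap G_j|<b'$ for some $j$. Removing $S\cap G'_j$ from $S$ cannot lower $f_j^{(p)}$, so the claim gives
$$f_j^{(p)}(S)\le\lambda(1-p)b'+\varepsilon=d_j+2\varepsilon-8(1-p)\varepsilon\le d_j-2\varepsilon,$$
a contradiction. We can therefore pick a $b'$-subset of each $S\cap G_j$. These subsets encode assignments, and together the assignments falsify no clause.

**Running time.** We have $N^b\le2^{2\nu b\log b}\le2^{5q/t}$. The size of the instance and the time to construct it are thus $2^{O(wq/t)}$, with a constant in the exponent that is independent of $w$ and $t$. Also,
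$$\big(k/(p\varepsilon^2)\big)^k=2^{\nu k\log k+O(k)}=2^{(1+o(1))q/(1-3\theta)}.$$
Since $(1-\eta)/(1-3\theta)\le1-\eta/2$, the assumed algorithm would decide the formula in time $2^{(1-\eta/2+O(w/t)+o(1))q}$. For large $t$ this is $O(2^{(1-\eta/4)q})$. As $w$ was arbitrary, this contradicts randomized SETH.

**Stable scores.** Now let $p=\varepsilon=c$. Each $f_Q$ is $(p,p)$-stable. For $f_j$ and an arbitrary set $S$, let $a$ be the argument of clip at $S$. The argument at $S\cup Z$ has mean $(1-p)a$, and its variance obeys (2). The function clip is 1-Lipschitz and satisfies $|\mathrm{clip}((1-p)a)-\mathrm{clip}(a)|\le p$. Therefore
$$|f_j^{(p)}(S)-f_j(S)|\le p+O(b^{-\theta/2})\le2c.$$

The set $T$ above is also a solution of Mani. Conversely, a solution $S$ with slack $5c$ contains no forbidden set, since $5c<1/2$. If $|S\cap G_j|<b'$, then $f_j(S)\le\lambda b-8c<d_j-5c$, which is impossible. So $S$ yields a satisfying assignment as before. ∎

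These scores have a simple bibliometric form. If the operations delete citing papers, then $f_Q$ records whether a paper is still cited, and $f_j$ compares two citation counts.

## 6. Manipulation under Correlated Losses

The scores $f_j$ above are stable because losses in $G_j$ and $G_j'$ cancel. Correlated losses need not cancel, and tolerating them removes the factor $k^k$.

**Theorem 4.** *For strongly $(p,\delta)$-stable scores, a randomized algorithm solves Mani with slack $3\delta$ in time $(4e/p)^k\cdot\mathrm{poly}(n,m,1/p,1/\delta)$.*

We first show that every effective manipulation is heavy under a weighting of small total weight.

**Lemma 3.** *Let $f$ be strongly $(p,\delta)$-stable and let $A\subseteq U$. There is a function $\omega:U\setminus A\to\mathbb R_{\ge0}$ with $\omega(U\setminus A)\le\delta/p$ such that, for all $Z\subseteq U\setminus A$,*
$$f(A\cup Z)\le f(A)+\delta+\omega(Z). \tag{3}$$

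*Proof.* Maximize $\mathbb E f(A\cup Z)-f(A)$ over all distributions of $Z\subseteq U\setminus A$ with marginals at most $p$. This linear program has value at most $\delta$. By duality, there are $z\in\mathbb R$ and $\omega\ge0$ such that $z+p\,\omega(U\setminus A)\le\delta$ and $z+\omega(Z)\ge f(A\cup Z)-f(A)$ for all $Z$. Taking $Z=\emptyset$ gives $z\ge0$. Both assertions follow. ∎

The next lemma turns weights into a search tree.

**Lemma 4.** *Let $0<\rho\le1$, and let $\omega\ge0$ be a weighting of a finite set $V$ with $\omega(V)>0$. Order $V$ by nonincreasing weight. Call a nonempty set $S$ **leading** if all its elements have position at most $|S|/\rho$. There are at most $(e/\rho)^t$ leading sets of size $t$, and every $R\subseteq V$ with $\omega(R)\ge\rho\,\omega(V)$ contains a leading set.*

*Proof.* The number of leading sets of size $t$ is at most $\binom{\lfloor t/\rho\rfloor}{t}\le(e/\rho)^t$.

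Let $\omega_1\ge\omega_2\ge\cdots$ be the weights, with $\omega_{|V|+1}=0$. Let $t_j$ be the number of elements of $R$ in the first $j$ positions. Summation by parts gives
$$0\le\omega(R)-\rho\,\omega(V)=\sum_j(\omega_j-\omega_{j+1})(t_j-\rho j).$$
The differences $\omega_j-\omega_{j+1}$ are nonnegative and not all zero. Hence $t_j\ge\rho j$ for some $j$, and these $t_j$ elements form a leading set. ∎

A *$\rho$-search tree* has root $\emptyset$, and the children of a node $A$ are sets $A\cup S$, where $S$ is leading for a weighting of $U\setminus A$ chosen at $A$. A node whose weighting is zero has no children. An integer $a$ has at most $2^a$ compositions, so
$$\text{a $\rho$-search tree has at most $(2e/\rho)^a$ nodes of size $a$.} \tag{4}$$

The linear program in Lemma 3 has exponentially many constraints, and we have no separation oracle for it. We show that a sample of the constraints suffices.

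*Proof of Theorem 4.* We explore a $(p/2)$-search tree, generating only nodes of size at most $k$ and discarding inadmissible ones. If a node $A$ is a solution with slack $3\delta$, we return it. Otherwise, if $|A|<k$, we choose a score $f=f_i$ with $f(A)<d_i-3\delta$ and compute a weighting as follows.

Put $p'=p/8$ and $L=\lceil C(1/p+1/\delta^2)\log(2nk)\rceil$ for a large constant $C$. Draw $\lceil2L(1/p')^{k-|A|}\rceil$ independent $p'$-random subsets of $U\setminus A$. Find $\omega\ge0$ with $\omega(U\setminus A)\le\delta/p$ that satisfies (3) for the sampled sets. Such a weighting exists by Lemma 3, and the ellipsoid method finds one with polynomially many passes over the sample [12].

Let $T\supseteq A$ be a solution and put $R=T\setminus A$. Conditioned on containing $R$, a sample is the union of $R$ and a $p'$-random subset of $U\setminus T$. By strong stability at $T$ and the Chernoff–Hoeffding bounds, the following all hold with probability at least $1-1/(3k)$:

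- at least $L$ samples contain $R$;
- over the first $L$ such samples $Z$, the average of $f(A\cup Z)$ is at least $f(T)-5\delta/4$;
- each $u\notin T$ belongs to at most $2p'L$ of these $L$ samples.

These events do not refer to $\omega$. When they hold, averaging (3) over the $L$ samples gives
$$f(T)-\frac{5\delta}4\le f(A)+\delta+\omega(R)+2p'\cdot\frac\delta p .$$
Since $f(T)-f(A)>3\delta$, we obtain
$$\omega(R)>\frac{\delta}{2}\ge\frac p2\,\omega(U\setminus A).$$
By Lemma 4, some child of $A$ is a subset of $T$. Following such children for at most $k$ steps, we reach a solution with slack $3\delta$ with probability at least $2/3$.

By (4), there are at most $(4e/p)^a$ nodes of size $a$. Each costs $(8/p)^{k-a}$ times a polynomial. Summing over $a\le k$ gives the stated time. ∎

Strong stability holds for familiar indices.

**Lemma 5.** *Under deletion of papers other than $v$, the CD index of $v$ is strongly $(p,4p)$-stable. If $h$ is an author's h-index and $h_0$ is a positive integer, then $\min\{1,h/h_0\}$ is strongly $(p,\sqrt{2p})$-stable under deletion. Both statements hold for all $p\le 1/4$.*

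*Proof.* Let $X=N_{\mathrm F}\cup N_{\mathrm B}\cup N_{\mathrm R}$ in the current digraph. Deletions only shrink $X$, so we may assume $X\neq\emptyset$. Label the three classes $1$, $-1$ and $0$, so that the CD index is the average label.

For each $u\in N_{\mathrm B}\cup N_{\mathrm R}$, fix a reference $r(u)$ of $v$ that $u$ cites. A paper $u\in X$ keeps its label unless $u$ or $r(u)$ is deleted, which has probability at most $2p$. Give every paper that leaves $X$ the new CD index as its label. The new index is then the average new label over the old set $X$. Each label changes by at most $2$, so the expected change is at most $4p$.

For the h-index, replace $h$ by $\min\{h,h_0\}$ and assume $h>0$. Fix $h$ of the author's papers and $h$ citations of each. The expected fraction of these $h^2$ arcs that disappear is at most $2p$. If $h$ drops to $(1-y)h$, then at least $yh$ of the fixed papers each lose at least $yh$ of their fixed arcs. Hence $\mathbb Ey^2\le2p$ and $\mathbb Ey\le\sqrt{2p}$. The score drops by at most $y$ and never rises. ∎

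## 7. Manipulation of the CD Index

For the CD index we can write the weights down. This gives a deterministic algorithm with a finer guarantee. Say that a paper $v$ *$\varepsilon$-reaches* $d$ if $n_\Sigma>0$ and
$$\mathsf{CDI}(v)\ge d-\varepsilon\cdot\frac{2n_{\mathrm B}+d\,n_{\mathrm R}}{n_\Sigma}.$$
Since $2n_{\mathrm B}+n_{\mathrm R}=(1-\mathsf{CDI}(v))\,n_\Sigma$, this implies each of
$$\mathsf{CDI}(v)\ge d-2\varepsilon,\qquad1-\mathsf{CDI}(v)\le\frac{1-d}{1-\varepsilon},\qquad\mathsf{CDI}(v)\ge(1-\varepsilon)d-\frac{2\varepsilon n_{\mathrm B}}{n_\Sigma}.$$
By the second inequality, the guarantee is exact for $d=1$. By the third, it remains meaningful when a large $n_{\mathrm R}$ makes the index tiny, as is common in real data [13].

We also treat the problem **CD-Mani-Merge** of [23]. Its input includes a set $W$ of papers and an undirected compatibility graph $H$. One may merge at most $\beta$ disjoint cliques of $H[W]$. At least $\ell$ of the papers resulting from $W$ must reach CD index $d$.

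**Theorem 5.** *Let $0<d\le1$ and $0<\varepsilon<1$, and let $n$ be the number of papers. There are deterministic algorithms with the following properties.*

1. *Given a Yes-instance of CD-Mani-Del, the first finds at most $k$ deletions after which every paper in $J$ $\varepsilon$-reaches $d$. It runs in time $(4e/\varepsilon)^k n^{O(1)}$.*
2. *Given a Yes-instance of CD-Mani-Merge in which $H[W]$ has maximum degree at most a constant $\Delta$, the second finds at most $\beta$ permitted merges after which $\ell$ papers resulting from $W$ $\varepsilon$-reach $d$. It runs in time $O(1/\varepsilon)^\beta n^{\ell+O(1)}$.*

*Proof.* For merging, first guess the $\ell$ disjoint cliques, possibly singletons, that become the successful papers. There are at most $\binom{2^\Delta n}{\ell}=O(n^\ell)$ guesses. Merge them, reduce the budget accordingly, and let $J$ be the resulting papers. In both problems the remaining operations now avoid $J$.

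For $v\in J$, put
$$\psi=(1-d)n_{\mathrm F}-(1+d)n_{\mathrm B}-d\,n_{\mathrm R},\qquad\Lambda=2n_{\mathrm B}+d\,n_{\mathrm R}.$$
When $n_\Sigma>0$, the paper $v$ has index at least $d$ exactly if $\psi\ge0$. It $\varepsilon$-reaches $d$ exactly if $\psi\ge-\varepsilon\Lambda$.

Give charge $2$ to each paper in $N_{\mathrm B}$ and charge $d$ to each paper in $N_{\mathrm R}$. The total charge is $\Lambda$. For each charged paper $u$, fix a reference $r(u)$ of $v$ that $u$ cites. A deletion *touches* $u$ if it removes $u$ or $r(u)$. A merge *touches* $u$ if its clique contains $u$.

**Claim.** *A set of deletions, or a set of disjoint merges, that avoids $v$ raises $\psi$ by at most the total charge of the papers it touches.*

Suppose that it touches $t_{\mathrm B}$ papers of $N_{\mathrm B}$ and $t_{\mathrm R}$ papers of $N_{\mathrm R}$. An untouched charged paper $u$ keeps its class, because both $u$ and $v$ still cite $r(u)$ or the merged paper containing it. So $n_{\mathrm B}$ and $n_{\mathrm R}$ fall by at most $t_{\mathrm B}$ and $t_{\mathrm R}$, respectively.

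Every member of the new $N_{\mathrm F}$ is, or contains, an old member of $N_{\mathrm F}\cup N_{\mathrm B}$. If that member was in $N_{\mathrm B}$, it has been touched. So $n_{\mathrm F}$ rises by at most $t_{\mathrm B}$. Altogether, $\psi$ rises by at most
$$(1-d)t_{\mathrm B}+(1+d)t_{\mathrm B}+d\,t_{\mathrm R}=2t_{\mathrm B}+d\,t_{\mathrm R},$$
which proves the claim. The argument also shows that a paper with $n_\Sigma=0$ can never acquire a positive index.

We now explore a search tree, generating only nodes within the budget and discarding inadmissible ones. At a node $A$, perform the operations in $A$. Discard the node if some $v\in J$ has $n_\Sigma=0$, and return it if every $v\in J$ $\varepsilon$-reaches $d$.

Otherwise, choose $v\in J$ with $\psi<-\varepsilon\Lambda$. Give each operation that is still available a weight equal to the total charge that it touches. Each paper is touched by at most $\kappa$ operations, where $\kappa=2$ for deletion and $\kappa=2^\Delta$ for merging. The total weight is therefore at most $\kappa\Lambda$.

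If $T\supseteq A$ is a solution, the claim shows that $T\setminus A$ has weight greater than $\varepsilon\Lambda$. By Lemma 4, an $(\varepsilon/\kappa)$-search tree has a child of $A$ contained in $T$. The search thus succeeds on every Yes-instance, and (4) gives the running times. ∎

The restrictions in the merging result are necessary under standard assumptions. For $d=1$ our guarantee is exact, and merging is W[1]-hard in $\beta+\ell$ even when $\Delta=1$ [23, Theorem 3]. Without a degree bound, it is NP-hard for $\ell=1$ and $\beta=3$ [23, Theorem 4]. Likewise, slack does not help for addition without noise, because the W[2]-hardness proof in [23, Theorem 8] separates index $1$ from an undefined index.

For deletion, the dependence on $\varepsilon$ is optimal.

**Theorem 6.** *Assume randomized SETH, and fix a rational $d\in(0,1)$ and $\eta\in(0,1)$. No algorithm solves CD-Mani-Del with slack $\varepsilon$, for all $\varepsilon>0$, in time $O(\varepsilon^{-(1-\eta)})^k\cdot\mathrm{poly}(n,1/\varepsilon)$. This holds even for acyclic citation digraphs.*

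*Proof.* Take a $w$-CNF formula with $q$ variables and no empty clause. Split the variables into $k=\lceil q/s\rceil$ groups of size at most $s$, where $s$ is a large constant. Create an *element* for each assignment of each group.

Let $\mathcal Q$ contain the set of elements of each group and, for each clause, the set of elements that make one of its literals true. These sets have size at most $h=w2^s$. The formula is satisfiable exactly if at most $k$ elements meet every set in $\mathcal Q$.

**Citation digraph $D$.** Let $M$ be the least integer with $M\ge4(|\mathcal Q|+k)$ for which $dM/(4(1-d))$ is an integer. Each element is a paper, cited by $M$ new papers that cite nothing else. For each $Q\in\mathcal Q$, put
$$R_Q=(|Q|-\tfrac34)M,\qquad F_Q=\frac{d}{1-d}R_Q.$$
Create a paper $v_Q$ that cites the elements of $Q$, and $F_Q$ new papers that cite only $v_Q$. Let $J=\{v_Q:Q\in\mathcal Q\}$ and $\varepsilon=d(1-d)/(4h)$. The digraph is acyclic, and $n_{\mathrm B}=0$ for every $v_Q$.

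$(\Rightarrow)$ Delete at most $k$ elements that meet every $Q$. Then $v_Q$ has $n_{\mathrm F}=F_Q$ and $n_{\mathrm R}\le(|Q|-1)M+|\mathcal Q|\le R_Q$. Its index is at least $d$.

$(\Leftarrow)$ Suppose that at most $k$ papers are deleted, and none of them lies in some $Q\in\mathcal Q$. Then $v_Q$ has $n_{\mathrm F}\le F_Q$ and
$$n_{\mathrm R}\ge|Q|M-k\ge R_Q+\frac M2\ge\Big(1+\frac1{2h}\Big)R_Q .$$
Its index is at most
$$\frac{d}{1+(1-d)/(2h)}\le d-\frac{d(1-d)}{3h}<d-\varepsilon .$$
So every solution with slack $\varepsilon$ meets all sets in $\mathcal Q$.

The assumed algorithm would decide the formula in time $2^{(1-\eta)q+O(q\log(2w)/s)}\mathrm{poly}(q)$. For large $s$, this contradicts randomized SETH. ∎

By Lemma 5, slack $3\delta$ for the CD index means slack $12p$. Theorem 6 therefore also rules out replacing the base $O(1/p)$ in Theorem 4 by $O(p^{-(1-\eta)})$.

For $d=1$, Yang gave an exact algorithm with running time $2^kn^{O(1)}$ and asked whether there is a polynomial kernel on acyclic digraphs [23, Open Question 2].

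**Theorem 7.** *For $d=1$, CD-Mani-Del on acyclic citation digraphs has no polynomial kernel with respect to $k$, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$.*

*Proof.* Take a CNF formula with $q$ variables. For the $i$th variable, create papers $x_i,\bar x_i,y_i,z_i$ and arcs $(z_i,y_i)$, $(y_i,x_i)$ and $(\bar x_i,x_i)$. For each clause $C$, create a paper $v_C$ cited by the literals of $C$. Let $J$ consist of all papers $y_i$ and $v_C$, and let $k=q$. The digraph is acyclic.

$(\Rightarrow)$ Delete the false literals of a satisfying assignment. Every paper in $J$ is still cited and shares no reference with another paper. Its index is therefore $1$.

$(\Leftarrow)$ If both $x_i$ and $\bar x_i$ survive, then $\bar x_i$ lies in $N_{\mathrm R}$ for $y_i$. A solution thus deletes exactly one literal of each variable. The index of $v_C$ is defined only if a literal of $C$ survives. Hence the surviving literals satisfy the formula.

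A polynomial kernel would now compress CNF-SAT to size polynomial in $q$, and [7] completes the proof. ∎

## 8. Concluding Remarks

For bounded indices, tolerance of missing papers limits how hard manipulation by deletion can be. An index that withstands the loss of a fixed fraction of the database can be manipulated in fixed-parameter time, to nearly twice the accuracy with which it withstands that loss. For the CD index, the W[1]-hardness of deletion disappears under every fixed positive error. Replacing it by another robust formula cannot restore parameterized hardness above the error $2\delta$, although it can raise the cost from $2^{O(k)}$ to $k^{(1-\eta)k}$.

Three questions remain open.

- The lower bound in Theorem 3 uses many scores. Is the factor $k^k$ necessary for a single score?
- Between our two notions of stability lies tolerance of independent losses with arbitrary unequal rates of at most $p$. What is the optimal running time under this assumption?
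- Theorem 5 gives a simple deterministic search, and its failure certifies that no manipulation within the budget reaches the threshold. How large a budget can it audit on real citation databases?
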